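# A Short Proof of Stationarity for the Nonconvex Proximal Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan and Tichatschke studied the exact proximal point method for a function that is bounded below and is the maximum of a compact family of smooth functions. Suppose that the gradients have a common Lipschitz constant $L$ on an open convex set containing the initial level set, and that the regularization parameters are bounded and exceed $L$. They showed that the auxiliary problems are then strongly convex on this set and that all accumulation points are stationary. We give a short, self-contained proof. Its key is that each nonstationary point has a neighborhood which the method visits at most once. The argument is a local form of a known one for majorization methods, and it needs no subsequence and no limit along the iterates.

**Key words:** Nonconvex optimization, Proximal point methods, Stationary points, Weak convexity

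## 1. Introduction

The proximal point method goes back to Martinet [6] and Rockafellar [10]. For the problem

$$\min\{f(u):\ u\in\mathbb R^n\},\tag{1.1}$$

its exact version chooses

$$u^{i+1}\in\operatorname{Arg}\min_{u\in\mathbb R^n}\Big\{f(u)+\frac{\chi_i}{2}\|u-u^i\|^2\Big\},\qquad 0<\chi_i\le\bar\chi<\infty .\tag{1.2}$$

For convex $f$, the analysis rests on the nonexpansiveness of the proximal mapping. This property may fail for nonconvex $f$. Nevertheless, Kaplan and Tichatschke [4] proved that the accumulation points of (1.2) are stationary for functions

$$f(u)=\max_{\tau\in T}\varphi(u,\tau),\tag{1.3}$$

under the smoothness and boundedness conditions recalled in Assumption 1 below. Their main result is Theorem 2 of [4], and their Theorem 1 is its version for finite $T$.

Two ways of proving such statements are in common use:

- One shows that $\|u^{i+1}-u^i\|\to0$, writes the optimality condition of (1.2) by means of a subdifferential sum rule, and passes to the limit using closedness of the subdifferential [2, 4].
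- One passes to the limit, along a subsequence, in the inequality expressing the minimality of $u^{i+1}$. The shortest argument known to us is of this kind and is due to Razaviyayn, Hong and Luo [8].

The aim of this note is to dispense with the passage to the limit. Near a nonstationary point, all values of $f$ lie above a certain level, while a single proximal step leads below that level. Since the values never increase, the method cannot come back.

Section 2 turns this observation into complete proofs of Theorems 1 and 2 of [4], using no result of that paper. Section 3 compares the argument with its predecessors.

## 2. Proximal point method for max-functions

Recall from [3] that, for $f$ Lipschitz continuous near $a$,

$$f^\circ(a;d)=\limsup_{u\to a,\ t\downarrow0}\frac{f(u+td)-f(u)}{t},\qquad \partial_{cl}f(a)=\{y:\ (y,d)\le f^\circ(a;d)\ \ \forall d\}.$$

The point $a$ is called *stationary* if $0\in\partial_{cl}f(a)$.

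Comparing $u^{i+1}$ with an arbitrary point $v$ in (1.2), we get

$$f(u^{i+1})\le f(v)+\frac{\bar\chi}{2}\|v-u^i\|^2\qquad\forall v\in\mathbb R^n.\tag{2.4}$$

The choice $v=u^i$ shows that $\{f(u^i)\}$ does not increase. We shall see that the method can accumulate only at points $a$ satisfying

$$f(a)\le f(v)+\frac{\bar\chi}{2}\|v-a\|^2\qquad\forall v\in\mathbb R^n.\tag{2.5}$$

PROPOSITION 1. *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and let $a$ violate (2.5). Then $a$ has a neighborhood $U$ such that, for every sequence satisfying (1.2), $u^i\in U$ holds for at most one index $i$.*

*Proof.* Choose $v$ and $c\in\mathbb R$ with $f(v)+\frac{\bar\chi}{2}\|v-a\|^2<c<f(a)$. The set

$$U=\Big\{u:\ f(v)+\frac{\bar\chi}{2}\|v-u\|^2<c<f(u)\Big\}$$

is open and contains $a$. If $u^i\in U$ and $j>i$, then $f(u^j)\le f(u^{i+1})<c$ by (2.4). Hence $u^j\notin U$. □

Now let $f$ be given by (1.3). The following hypotheses are those of [4, Theorem 2].

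ASSUMPTION 1.

(i) $T\subset\mathbb R^l$ is nonempty and compact, $\varphi$ is continuous on $\mathbb R^n\times T$, and $\inf f>-\infty$.

(ii) For a given point $\hat u$, the level set $S=\{u:\ f(u)\le f(\hat u)\}$ lies in an open convex set $\Omega$.

(iii) $\nabla_u\varphi$ is continuous on $\Omega\times T$, and

$$\|\nabla_u\varphi(u,\tau)-\nabla_u\varphi(w,\tau)\|\le L\|u-w\|\qquad\forall u,w\in\Omega,\ \forall\tau\in T.$$

THEOREM 1. *Let Assumption 1 hold, and let $u^0\in S$ and $L<\chi_i\le\bar\chi$. Then:*

*(a) for every $\chi>L$, the function $f+\frac\chi2\|\cdot\|^2$ is strongly convex on $\Omega$;*

*(b) the iterates (1.2) exist, are uniquely determined and remain in $S$;*

*(c) if $a=u^i=u^{i+1}$ for some $i$, or if $a$ is an accumulation point of $\{u^i\}$, then $a$ satisfies (2.5) and is a stationary point of $f$.*

*Proof.* (a) Fix $\tau$ and let $g$ be the gradient of $\varphi(\cdot,\tau)+\frac L2\|\cdot\|^2$. By the Cauchy–Schwarz inequality,

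$$(g(u)-g(w),u-w)\ge -L\|u-w\|^2+L\|u-w\|^2=0\qquad\forall u,w\in\Omega,$$

so this function is convex on $\Omega$. Taking the maximum over $\tau$, we see that $f+\frac L2\|\cdot\|^2$ is convex on $\Omega$. Adding $\frac{\chi-L}{2}\|\cdot\|^2$ gives (a).

(b) As a maximum of continuous functions, $f$ is finite and lower semicontinuous. It is also bounded below, so the objective function in (1.2) is coercive and attains its minimum. If $u^i\in S$, then every minimizer lies in $S\subset\Omega$ by (2.4). On $\Omega$ the objective function is strictly convex by (a), so the minimizer is unique.

(c) In both cases, every neighborhood of $a$ contains $u^i$ for at least two indices. Thus (2.5) holds by Proposition 1.

Since $S$ is closed, $a\in S\subset\Omega$. A finite convex function on an open convex set is locally Lipschitz [9, Theorem 10.4], so (a) shows that $f$ is Lipschitz continuous near $a$. Inserting $v=a+td$ in (2.5), we obtain

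$$f^\circ(a;d)\ \ge\ \limsup_{t\downarrow0}\frac{f(a+td)-f(a)}{t}\ \ge\ 0\qquad\forall d,$$

that is, $0\in\partial_{cl}f(a)$. □

This completes the proof of the main theorem of [4]. In the version for finitely many functions, $\Omega$ need not be open, and the proof in [4] also produces multipliers. Both features are easily recovered from (2.5).

THEOREM 2. *Let $f=\max_{j\in J}\varphi_j$ be bounded below, where $J$ is finite and the $\varphi_j$ are differentiable on $\mathbb R^n$. Suppose that their gradients are Lipschitz continuous with constant $L$ on a convex set $\Omega\supset S$. If $u^0\in S$ and $L<\chi_i\le\bar\chi$, then (a)–(c) hold. Moreover, every point $a$ as in (c) satisfies*

$$0\in\operatorname{co}\{\nabla\varphi_j(a):\ \varphi_j(a)=f(a)\}.\tag{2.6}$$

*Proof.* The proofs of (a), (b) and (2.5) used neither the openness of $\Omega$ nor the joint continuity of $\nabla_u\varphi$, so they apply unchanged.

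If $f$ is Lipschitz continuous near $a$, stationarity follows as before. Otherwise, $0\in\partial_{cl}f(a)$ means by definition that $r\ge0$ for every $(d,r)$ in Clarke's tangent cone to the epigraph of $f$ at $(a,f(a))$ [3, Section 2.4]. For such a pair there are $t_k\downarrow0$ and $(d_k,r_k)\to(d,r)$ with $f(a+t_kd_k)\le f(a)+t_kr_k$. By (2.5), $r_k\ge-\frac{\bar\chi}{2}t_k\|d_k\|^2$, and so $r\ge0$.

Finally, let $p$ be the element of least norm of the convex hull in (2.6). Then $(\nabla\varphi_j(a),p)\ge\|p\|^2$ whenever $\varphi_j(a)=f(a)$. If $p\ne0$, then for all small $t>0$

$$\varphi_j(a-tp)+\frac{\bar\chi}{2}t^2\|p\|^2<f(a)\qquad\forall j\in J.$$

This follows from differentiability if $\varphi_j(a)=f(a)$, and from continuity if $\varphi_j(a)<f(a)$. It contradicts (2.5), so $p=0$. □

REMARK 1. The neighborhood in Proposition 1 does not depend on $u^0$ or on the choice of $\chi_i\le\bar\chi$. Let $C$ be a compact set in which no point satisfies (2.5). Then finitely many such neighborhoods, say $N$, cover $C$. Hence every sequence (1.2) has $u^i\in C$ for at most $N$ indices.

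REMARK 2. Proposition 1 applies to the largest possible set of points. Indeed, if $a$ satisfies (2.5), then the constant sequence $u^i\equiv a$ satisfies (1.2) with $\chi_i\equiv\bar\chi$.

EXAMPLE 1. The bound $\bar\chi$ cannot simply be omitted. Take $f(u)=u^2/2$ on $\mathbb R$, $u^0=1$ and $\chi_i=(i+2)^2-1$. Then $u^{i+1}=\big(1-(i+2)^{-2}\big)u^i$, so that

$$u^i=\frac{i+2}{2(i+1)}\to\frac12,$$

and the limit is not stationary.

## 3. Related ideas in the analysis of descent methods

The convexity argument in Theorem 1(a) is standard and is also used in [4, Proposition 1]. Part (b) is routine. The simplification concerns part (c).

For that part, Kaplan and Tichatschke use the decay of the step lengths, the agreement of Clarke's derivative of $f$ with its directional derivative, a sum rule, and the closedness of $\partial_{cl}f$. Bento, Ferreira and Oliveira [2] follow the same general route on Hadamard manifolds. None of these tools is needed above.

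The closest earlier proof is that of [8, Theorem 1], which treats the successive minimization of a continuous majorant of $f$. It is stated for a fixed majorant, but it adapts at once to (1.2). In our notation, one selects a subsequence $u^{i_k}\to a$, writes

$$f(u^{i_{k+1}})\le f(u^{i_k+1})\le f(v)+\frac{\bar\chi}{2}\|v-u^{i_k}\|^2,$$

and lets $k\to\infty$ to obtain (2.5). Thus the use of (2.4) in place of subdifferential calculus is already found in [8], and Proposition 1 is a local, contrapositive form of that reasoning. It removes the selection of a subsequence, the interlacing of the indices $i_k+1$ and $i_{k+1}$, and the limit. The saving is modest, because the proof in [8] is already short. In addition, the local form gives the bound of one visit, uniformly over starting points and parameters.

The idea of arguing in a neighborhood of a nonstationary point comes from Polak's algorithm models [7, Section 1.3]. There, each visit to the neighborhood lowers the objective by a fixed amount, which is incompatible with convergence of the objective values. Here the single level $c$ already excludes a second visit.

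Conclusions of the type (2.5) are known in more general settings. Beck and Pan [1] establish a strengthened form of stationarity for exact and inexact majorization methods. Kume and Yamada [5] prove proximal stationarity of the cluster points of proximal gradient methods when the smooth term has a locally Lipschitz gradient. We therefore claim no novelty for (2.5) itself. The contribution of this note is its derivation through Proposition 1.
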